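# Collaborative Filtering without Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for matrix completion usually require the observed entries to be random, or at least to connect the users and items being queried. This article shows that neither is needed when users and items are sampled independently. The ratings may follow any unknown law, the training and query positions may be any fixed sets, and the number of ratings per user and item may grow arbitrarily slowly. The only obstacle to predicting across disconnected parts of the data turns out to be symmetry of the law. Without symmetry, such predictions are consistent. In general, the best prediction is the maximum entropy point in the convex hull of the law's symmetric copies. This yields the exact asymptotic risk, for every law and every pattern, of prediction that tolerates a vanishing fraction of corrupted ratings. A single polynomial-time algorithm attains that risk without knowing the law.

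## 1 INTRODUCTION

This article determines how well ratings can be predicted under the hierarchical sampling assumption of Huang and Jebara (2010) when the revealed positions are arbitrary. In their model, users and items are drawn *iid*, and each rating depends on its user and item through an arbitrary law. They prove that user and item averages concentrate, and they choose predictions consistent with these averages by maximum entropy. They also remark that randomly revealed ratings are unrealistic. Their inequality depends on the observation pattern only through the numbers of ratings, but it controls only averages. It is natural to ask whether numbers of ratings also suffice for individual predictions.

The answer appears to be no. Consider two services with no user or item in common, and ask how a user of the first would rate an item of the second. No path of observations joins the two. Nevertheless, we prove that this rating distribution can be estimated consistently, unless some nontrivial relabeling of user and item types leaves the law unchanged. Each service may itself have a sparse, irregular or disconnected pattern. When such symmetries exist, their cost can be computed exactly. If no substantial share of the queries concerns nearly unobserved users or items, then

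$$\text{optimal risk}=\chi\cdot\|g-\bar g\|^2 .$$

Here $g$ is the law and $\bar g$ is its maximum entropy symmetrization. The factor $\chi$ is the largest fraction of queries whose user and item can be disconnected by deleting a vanishing fraction of the training data. The formula concerns predictors that tolerate a vanishing fraction of corruptions. With no corruption at all, $\|g-\bar g\|^2$ is the exact risk on the worst pattern with growing degrees.

Previous guarantees for general latent variable models assume randomly revealed entries (Chatterjee, 2015; Li et al., 2020). For fixed patterns, low-rank matrices can be completed from strong expanders (Heiman et al., 2014; Bhojanapalli & Jain, 2014). Chatterjee (2020) characterizes the patterns that permit stable completion of all bounded low-rank matrices. His criterion excludes sparse and block-diagonal patterns, and he asks for a sparse theory. Chen et al. (2024) treat arbitrary patterns for additive and rank-one matrices, within connected components. Simchowitz et al. (2023) extrapolate from three blocks of a matrix to the fourth under spectral decay. These fixed-pattern results do not require a common distribution for all users or all items, so ours do not contain them. That one assumption is what allows us to drop rank, smoothness, expansion and connectivity together.

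Several ingredients have precedents. The first stage of the algorithm is the weighted trace norm estimator (Salakhutdinov & Srebro, 2010), analyzed by Foygel et al. (2011) for queries drawn from the training distribution. Our use of Grothendieck's inequality follows Srebro and Shraibman (2005) and Guédon and Vershynin (2016). Our concentration lemma is related in spirit to the subsampling theorems of Barak et al. (2011). Transfer between rating matrices with no overlap was proposed by Li et al. (2009), and matching two complete tables appears in Mémoli (2011) and, for Lipschitz graphons, in Zhang (2018). Symmetries of graphons were studied by Lovász and Szegedy (2015). Taking the least-norm point in the hull of an orbit goes back to Alaoglu and Birkhoff (1940).

## 2 ALGORITHM DESCRIPTION

There are $M$ users and $N$ items, together called vertices. Ratings take values in $\{1,\dots,K\}$. The algorithm receives the ratings on a training set $T$ of user-item pairs and outputs a distribution $\hat p_{ij}$ for each pair in a query set $Q$.

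### 2.1 Assumptions

The descriptors $u_i$ and $v_j$ are independent and uniform on $[0,1]$. This covers arbitrary distributions on standard Borel spaces. The *law* $g$ is any Borel map from $[0,1]^2$ to the probability simplex in $\mathbb R^K$. Given the descriptors, the ratings $x_{ij}$ are independent with distributions $g(u_i,v_j)$.

The sets $T$ and $Q$ are fixed independently of the descriptors. They carry fixed probability weights $\pi$ and $\rho$, which the reader may take to be uniform. We write $\pi_i,\pi_j,\rho_i,\rho_j$ for the marginals and $\mathbb E_\pi,\mathbb E_\rho$ for weighted averages over pairs. The conditional averages under $\pi$ are $\mathbb E_{j|i}$ and $\mathbb E_{i|j}$, taken to be zero at vertices of zero weight. A plain $\mathbb E$ is an expectation over all randomness. The *effective degree* is

$$d=\Big((M+N)\sum_{ij}\pi_{ij}^2\Big)^{-1},$$

which equals $|T|/(M+N)$ for uniform weights.

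An *adversary of strength* $\epsilon$ sees the descriptors and ratings and reports ratings $\tilde x_{ij}$ with $\mathbb E\,\mathbb E_\pi I(\tilde x_{ij}\ne x_{ij})\le\epsilon$. The algorithm knows $\epsilon$, which may be zero. Its *risk* is

$$\mathbb E\,\mathbb E_\rho\,|\hat p_{ij}-g(u_i,v_j)|^2 .$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the $L^2$ norm. Set $\delta=d^{-1/2}+\epsilon$. All limits are taken along an arbitrary sequence of problems with $K$ and $g$ fixed and $\delta\to0$.

### 2.2 Concentration Bound

Fix $\lambda\in(0,1]$. For each rating value $r$, minimize

$$\mathbb E_\pi\Big[\big(I(\tilde x_{ij}=r)-\langle a_i,b_j\rangle\big)^2+\lambda|a_i|^2+\lambda|b_j|^2\Big]\tag{1}$$

to within $\delta$, over vectors of any dimension with $|a_i|^2,|b_j|^2\le1/\lambda$. This is a semidefinite program. For every pair, rated or not, let $z_{ij}\in\mathbb R^K$ collect the $K$ fitted inner products.

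Let $g_\lambda$ be obtained from $g$ by replacing each singular value $s$ of each coordinate kernel with $(s-\lambda)_+$. Then $\|g-g_\lambda\|^2=\sum_s\min(s,\lambda)^2$, which tends to zero with $\lambda$ for every law.

**Theorem 1.** *For every law, pattern and adversary of strength $\epsilon$, there are random points $G_w$ in a Euclidean space, one for each vertex, such that*

$$|z_{ij}-g_\lambda(u_i,v_j)|\le|G_i-G_j|\quad\text{for all }(i,j),$$

$$\mathbb E\,\mathbb E_\pi|G_i-G_j|^2\le CK\lambda^{-12}\delta,$$

*where $C$ is an absolute constant.*

The proof is in Appendix A. Since the error is dominated by a distance, the triangle inequality carries accuracy from training pairs to pairs joined by short random walks. Every pattern of large effective degree therefore yields small, completely filled tables, even if it has no short cycles.

The *patch* of user $i$ is such a table, of size $k\times k$. Draw items $j_0,j_1,\dots,j_k$ independently from $\pi(\cdot|i)$. Put $i_1=i$, and draw users $i_2,\dots,i_k$ independently from $\pi(\cdot|j_0)$. The patch has entries $z_{i_\alpha j_\beta}$ for $1\le\alpha,\beta\le k$. The patch of an item is defined with the roles exchanged, so that the item is its first column.

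### 2.3 Maximum Entropy

Let $\mu$ and $\nu$ be probability measures on $[0,1]^2$ with uniform marginals. Call $(\mu,\nu)$ a *symmetry* of $g$ if

$$g(u,v)=g(u',v')\quad\text{almost surely, for independent }(u,u')\sim\mu,\ (v,v')\sim\nu .$$

For finitely many types with distinct rows and distinct columns, this amounts to a pair of mass-preserving permutations of the types that leaves $g$ unchanged. Applying a symmetry to the user alone gives the kernel

$$g^\mu(u,v)=\int g(u',v)\,\mu(du'|u).$$

The law is *rigid* if $g^\mu=g$ for every symmetry. Let $\Delta$ be the closed convex hull in $L^2$ of all the kernels $g^\mu$, and let $\bar g$ be its point of least norm. Write $H(f)$ for the Shannon entropy of $f(u,v)$, averaged over the unit square.

**Lemma 2.** *Viewed as a random variable on the unit square, every $f\in\Delta$ satisfies $\mathbb E[f\mid\bar g]=\bar g$. Hence $\bar g$ maximizes $H$ over $\Delta$, and $\langle\bar g,f\rangle=\|\bar g\|^2$ on $\Delta$. Moreover, $\bar g=g$ if and only if $g$ is rigid.*

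The proof is in Appendix B. The following *alignment rule* estimates $\bar g(u_i,v_j)$ without knowledge of the symmetries. Norms and inner products of tables are averaged over their $k^2$ cells.

1. Form the patches of $i$ and of $j$. Draw one uniform $\zeta\in[0,1]$ and round each coordinate $y$ of each entry to $\lfloor ky+\zeta\rfloor/k$. Call the resulting tables $B$ and $B'$.
2. Give each pair of permutations $(\sigma,\tau)$ the cost $\|(B_{\alpha\beta}-B'_{\sigma(\alpha)\tau(\beta)})_{\alpha\beta}\|$. Call the pair *admissible* if its cost is within $\lambda$ of the minimum.
3. For each admissible pair, form the table $C^\sigma_{\alpha\beta}=B'_{\sigma(\alpha)\beta}$. Let $\hat C$ be the least-norm point in the convex hull of these tables, and return $\hat C_{11}$.

### 2.4 Query Classes

For small $\delta$, set

$$\kappa=\delta^{-1/4},\qquad k=\big\lceil\sqrt{\ln(1/\delta)}\,\big\rceil,\qquad\lambda=(\ln k)^{-1/4}.$$

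A vertex $w$ is *cold* if $\rho_w>\kappa\pi_w$, and *warm* otherwise. Choose Euclidean points $F_w$, of any dimension, that maximize

$$\mathbb E_\rho\min(1,|F_i-F_j|^2)-\kappa\,\mathbb E_\pi|F_i-F_j|^2\tag{2}$$

to within $\delta$. A query with warm endpoints is *linked* if $|F_i-F_j|^2\le1/2$, and *separated* otherwise. This sorts the queries into five classes using the pattern alone. The algorithm outputs the prediction below, projected onto the simplex. Histograms are weighted by $\pi$.

| Class $c$ of the query | Prediction | Target $g_c(u,v)$ |
|---|---|---|
| Linked | $z_{ij}$ | $g(u,v)$ |
| Separated | alignment rule | $\bar g(u,v)$ |
| Only the item is cold | user's rating histogram | $\int g(u,v)\,dv$ |
| Only the user is cold | item's rating histogram | $\int g(u,v)\,du$ |
| Both are cold | overall rating histogram | $\iint g$ |

The running time is polynomial. Problem (2) is a semidefinite program. Its search region can be bounded, because the penalty bounds the diameter of each training component and distinct components need only be at distance one. The alignment rule takes time $(k!)^{O(1)}=d^{o(1)}$, and $d\le M$.

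## 3 OPTIMALITY

The main result states that the algorithm reaches the five targets and that none of them can be improved. Let $c=c(i,j)$ be the class of a query, and define

$$R(g)=\mathbb E_\rho\|g-g_c\|^2,\qquad R_{\rm KL}(g)=\mathbb E_\rho\big[H(g_c)-H(g)\big].$$

**Theorem 3.** *The following hold for every law $g$ and every sequence of problems with $\delta\to0$.*

*(a) Uniformly over adversaries of strength $\epsilon$,*

$$\mathbb E\,\mathbb E_\rho|\hat p_{ij}-g_c(u_i,v_j)|^2\to0 .$$

*In particular, the algorithm has risk $R(g)+o(1)$.*

*(b) There is an adversary of strength $4\delta^{1/16}$ against which every predictor, even one that knows $g$, has risk at least $R(g)-o(1)$.*

*(c) For the loss $\mathrm{KL}(g(u_i,v_j)\,\|\,\hat p_{ij})$, part (b) holds with $R_{\rm KL}(g)$. For fixed $t\in(0,1)$, the predictions $(1-t)\hat p_{ij}+t/K$ have risk at most $R_{\rm KL}(g)-\ln(1-t)+o(1)$ against adversaries of strength $\epsilon$.*

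Appendix C proves the theorem and the next two corollaries. The first involves no adversary.

**Corollary 4.** *Let $M/N$ stay bounded away from zero and infinity, let $\rho$ be uniform on all pairs, and let $\epsilon=0$. For every sequence of patterns whose minimum degree tends to infinity, the algorithm with suitable weights $\pi$ has risk at most $\|g-\bar g\|^2+o(1)$. For one such sequence, every predictor has risk at least $\|g-\bar g\|^2-o(1)$. Thus a law can be consistently completed from all such patterns if and only if it is rigid.*

For the second, consider the minimax risk at strength $\epsilon$ of a predictor that knows $g$. Let $R^*(g)$ be the supremum of its limit superior over all sequences $\epsilon\to0$.

A partition of the vertices *cuts* a pair if the user and item lie in different parts. Let $\chi$ be the supremum of $\limsup\rho(\text{cut})$ over sequences of partitions with $\pi(\text{cut})\to0$. Say there is *no cold start* if every sequence of sets of users, or of items, with vanishing $\pi$-weight also has vanishing $\rho$-weight.

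**Corollary 5.** *Let $d\to\infty$. For every law and every sequence $\epsilon\to0$, the algorithm has risk at most $R^*(g)+o(1)$. If there is no cold start, then*

$$R^*(g)=\chi\,\|g-\bar g\|^2 .$$

### 3.1 Examples

Let all pairs be queried. A fixed number $n$ of equal, disjoint, fully observed blocks gives $\chi=1-1/n$. A band around the diagonal of an $N\times N$ matrix, with growing width $o(N)$, is connected but has $\chi=1$.

Suppose there are two equally likely types on each side, and the rating records whether the types agree. Swapping the types on both sides is a symmetry, so $\bar g=(1/2,1/2)$ and the optimal risk is $\chi/2$. In a factor model with spherical Gaussian descriptors, rotations are symmetries, and $\bar g$ depends on the user's descriptor only through its length.

Finally, take $K$ equally likely types on each side and read the rating from a Latin square. Almost all large Latin squares are rigid (McKay & Wanless, 2005). All users and items have the same expected histogram. Removing leaves one at a time shows more: the ratings on any forest are *iid* uniform. Corollary 4 nonetheless completes the matrix for a rigid square, even from a pattern with many components and arbitrarily large girth.

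## 4 DISCUSSION

Independent sampling of users and items can replace both random revelation and connectivity. The uncertainty it leaves between separated parts of the data is the symmetry of the law, and maximum entropy resolves that uncertainty optimally. The user and item statistics of Huang and Jebara (2010) reappear as the optimal predictions for queries with a cold endpoint.

The results have three limitations. First, Theorem 3 is asymptotic for each fixed law. Its parameters move very slowly, and the alignment rule is not proposed as a practical method. Second, the pattern must not depend on the descriptors. If $T$ records which items were shown, however, a descriptor-dependent refusal to rate can be treated as an extra rating value. Third, for connected patterns the lower bound uses a vanishing amount of corruption. With perfectly clean data, a few bridging ratings can resolve a symmetry, and we do not determine the risk of each such pattern.

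## A Concentration Proof

The idea is that the penalty in (1) forces each fitted vector to be nearly a linear image of the true singular features of its vertex. The linear map may vary from vertex to vertex, but it changes little along a typical training pair.

We use two standard facts.

**(G)** *Grothendieck's inequality.* For a real matrix $(c_{ij})$ and vectors of norm at most one, $|\sum c_{ij}\langle a_i,b_j\rangle|\le2\max\sum c_{ij}y_iy'_j$, where the maximum is over signs $y_i,y'_j$.

**(S)** *Symmetrization and contraction* (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $t_i$ be independent variables, $\eta_i$ independent random signs, and $w_i\ge0$. For any family of tuples $(f_i)$ of real functions bounded by $b$,

$$\mathbb E\sup\Big|\sum_i w_i\big(f_i(t_i)^2-\mathbb Ef_i(t_i)^2\big)\Big|\le8b\,\mathbb E\sup\Big|\sum_i w_i\eta_if_i(t_i)\Big|.$$

The Cauchy–Schwarz inequality also gives

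$$\sum_i\Big(\sum_j\pi_{ij}^2\Big)^{1/2}\le d^{-1/2},\qquad\sum_j\Big(\sum_i\pi_{ij}^2\Big)^{1/2}\le d^{-1/2}.\tag{3}$$

For a real kernel $Y$ and vectors $a_i,b_j$, define

$$\mathcal E_Y(a,b)=\mathbb E_\pi\big[|a_i|^2+|b_j|^2-2Y(u_i,v_j)\langle a_i,b_j\rangle\big],$$

$$\Phi_i(u)=\mathbb E_{j|i}Y(u,v_j)b_j,\qquad\Psi_j(v)=\mathbb E_{i|j}\int Y(u,v)\Phi_i(u)\,du .$$

**Lemma 6.** *Suppose $Y$ has operator norm at most one, $|Y|\le L^2$, and $\|Y(\cdot,v)\|\le L$. There is a random variable $\omega$ with $\mathbb E\omega\le64L^4/(\lambda\sqrt d)$ such that, simultaneously for all vectors feasible in (1),*

$$\mathcal E_Y(a,b)\ge\mathbb E_\pi|a_i-\Phi_i(u_i)|^2+\mathbb E_\pi|b_j-\Psi_j(v_j)|^2+\mathbb E_\pi\big[\|\Phi_i\|^2-\|\Psi_j\|^2\big]-\omega .$$

*The third term is nonnegative.*

*Proof.* The last claim follows from Jensen's inequality and the operator norm bound. The definitions give

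$$\mathbb E_\pi Y(u_i,v_j)\langle a_i,b_j\rangle=\mathbb E_\pi\langle a_i,\Phi_i(u_i)\rangle,\qquad\mathbb E_\pi\langle b_j,\Psi_j(v_j)\rangle=\mathbb E_\pi\|\Phi_i\|^2 .$$

Expanding the squares shows that the claimed inequality becomes an identity when $\omega$ is replaced by $\omega_1+\omega_2$, where

$$\omega_1=\mathbb E_\pi\big[|\Phi_i(u_i)|^2-\|\Phi_i\|^2\big],\qquad\omega_2=\mathbb E_\pi\big[|\Psi_j(v_j)|^2-\|\Psi_j\|^2\big].$$

Take $\omega=\sup_b|\omega_1|+\sup_b|\omega_2|$.

For fixed descriptors, each of $\omega_1,\omega_2$ has the form $\sum c_{jj'}\langle b_j,b_{j'}\rangle$ with $c$ symmetric. For sign vectors $y,y'$, the value $y^\top cy'$ is the difference of the quadratic form at $(y+y')/2$ and at $(y-y')/2$. By (G), each supremum is therefore at most $4/\lambda$ times the supremum over scalars $b_j\in[-1,1]$. It remains to bound each scalar supremum by $8L^4/\sqrt d$ in expectation.

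For $\omega_1$, condition on the item descriptors. The functions $\Phi_i$ are bounded by $L^2$, and (3) gives

$$\mathbb E\sup_b\Big|\sum_i\pi_i\eta_i\Phi_i(u_i)\Big|=\sum_j\mathbb E\Big|\sum_i\pi_{ij}\eta_iY(u_i,v_j)\Big|\le\frac{L^2}{\sqrt d}.$$

Now apply (S).

For $\omega_2$, enlarge the family by allowing each $\Phi_i$ to be any function with $\|\Phi_i\|\le L$. The resulting family of tuples $(\Psi_j)$ no longer depends on the descriptors, and $|\Psi_j|\le L^2$. Again by (3),

$$\mathbb E\sup_\Phi\Big|\sum_j\pi_j\eta_j\Psi_j(v_j)\Big|=L\sum_i\mathbb E\Big\|\sum_j\pi_{ij}\eta_jY(\cdot,v_j)\Big\|\le\frac{L^2}{\sqrt d}.$$

A second application of (S) finishes the proof. □

*Proof of Theorem 1.* It suffices to treat one rating value $r$ and then concatenate the points $G_w$. Thus $z_{ij}=\langle a_i,b_j\rangle$ below. The constant $C$ may change from line to line, and null sets of descriptors are ignored.

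*The comparison solution.* Let $W=\sum_ls_l\phi_l(u)\psi_l(v)$ be the singular value decomposition of the $r$'th coordinate of $g$. Since $0\le W\le1$, Bessel's inequality gives

$$\sum_ls_l^2\phi_l(u)^2\le1,\qquad\sum_ls_l^2\psi_l(v)^2\le1.\tag{4}$$

Let $\phi(u)$ and $\psi(v)$ be the vectors of singular functions with $s_l>\lambda/2$. Their norms are at most $2/\lambda$. Let $\Lambda$ be diagonal with entries $(s_l-\lambda)_+$, so that $Z=\phi^\top\Lambda\psi$ is the $r$'th coordinate of $g_\lambda$. Put

$$a_i^*=\Lambda^{1/2}\phi(u_i),\qquad b_j^*=\Lambda^{1/2}\psi(v_j).$$

Because $(s-\lambda)_+\le s^2/(4\lambda)$, these vectors have squared norm at most $1/(4\lambda)$ and are feasible.

The kernel $Y=(W-Z)/\lambda$ has singular values $\min(s_l/\lambda,1)$. Consequently $\mathbb E\,\mathcal E_Y(a^*,b^*)=2\operatorname{tr}\Lambda-2\operatorname{tr}\Lambda=0$.

Write $Z_{ij}=Z(u_i,v_j)$ and $\xi_{ij}=I(\tilde x_{ij}=r)-W(u_i,v_j)$. Comparing (1) at $(a,b)$ and at $(a^*,b^*)$ yields

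$$\mathbb E_\pi(z_{ij}-Z_{ij})^2+\lambda\mathcal E_Y(a,b)\le\lambda\mathcal E_Y(a^*,b^*)+2\mathbb E_\pi\xi_{ij}(z_{ij}-Z_{ij})+\delta.\tag{5}$$

Without corruption, the $\xi_{ij}$ are conditionally independent and centered, each with range of length one. Hoeffding's lemma, applied over the $2^{M+N}$ choices of signs, gives $\mathbb E\max\sum\pi_{ij}\xi_{ij}y_iy'_j\le d^{-1/2}$. Applying (G) and adding the corrupted entries gives

$$\mathbb E\sup_{a,b}\big|\mathbb E_\pi\xi_{ij}\langle a_i,b_j\rangle\big|\le(2d^{-1/2}+\epsilon)/\lambda .$$

The right side of (5) therefore has expectation at most $9\delta/\lambda$.

*The linear maps.* Put $J=\phi^\top\psi$ and $Y'=2Y-J$, so that $\mathcal E_Y=(\mathcal E_J+\mathcal E_{Y'})/2$. In both $J$ and $Y'$, the coefficient of $\phi_l\psi_l$ lies in $[0,\min(1,2s_l/\lambda)]$. Also $|J|\le4/\lambda^2$ and $|Y|\le5/(4\lambda^2)$. By (4), both $J$ and $Y'$ satisfy Lemma 6 with $L=3/\lambda$.

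For the kernel $J$ we have $\Phi_i=A_i\phi$ and $\Psi_j=A_j\psi$, where

$$A_i=\mathbb E_{j|i}\,b_j\psi(v_j)^\top,\qquad A_j=\mathbb E_{i|j}A_i,\qquad|A_w|\le2\lambda^{-3/2}.$$

The third term in Lemma 6 is then $\mathbb E_\pi[|A_i|^2-|A_j|^2]=\mathbb E_\pi|A_i-A_j|^2$. For all pairs, define

$$e_i=|a_i-A_i\phi(u_i)|,\qquad e_j=|b_j-A_j\psi(v_j)|,\qquad D_{ij}=e_i^2+e_j^2+|A_i-A_j|^2.$$

Apply Lemma 6 to $J$, and also to $Y'$ with the nonnegative terms dropped. Substituting in (5) gives

$$\mathbb E\,\mathbb E_\pi(z_{ij}-Z_{ij})^2\le C\lambda^{-4}\delta,\qquad\mathbb E\,\mathbb E_\pi D_{ij}\le C\lambda^{-5}\delta.\tag{6}$$

*Arbitrary pairs.* Let $\theta_i=(A_i^\top A_i-\Lambda)\phi(u_i)$, which has norm at most $10\lambda^{-4}$. For every pair,

$$\begin{aligned}z_{ij}-Z_{ij}-\theta_i^\top\psi(v_j)={}&\langle a_i,b_j-A_j\psi(v_j)\rangle+\langle a_i,(A_j-A_i)\psi(v_j)\rangle\\&+\langle a_i-A_i\phi(u_i),A_i\psi(v_j)\rangle .\end{aligned}\tag{7}$$

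The square of the right side is at most $48\lambda^{-5}D_{ij}$. Together with (6), this gives $\mathbb E\,\mathbb E_\pi(\theta_i^\top\psi(v_j))^2\le C\lambda^{-10}\delta$.

Let $S_i=\mathbb E_{j|i}\psi(v_j)\psi(v_j)^\top$. This is an average of independent matrices with mean $\mathrm{Id}$ and norm at most $4/\lambda^2$. A variance calculation and (3) give $\mathbb E\,\mathbb E_\pi|S_i-\mathrm{Id}|\le4\lambda^{-2}d^{-1/2}$. Since

$$|\theta_i|^2\le\mathbb E_{j|i}(\theta_i^\top\psi(v_j))^2+100\lambda^{-8}|S_i-\mathrm{Id}|,$$

we obtain $\mathbb E\,\mathbb E_\pi|\theta_i|^2\le C\lambda^{-10}\delta$.

Returning to (7), every pair satisfies

$$(z_{ij}-Z_{ij})^2\le96\lambda^{-5}D_{ij}+8\lambda^{-2}|\theta_i|^2 .$$

The right side equals $|G_i-G_j|^2$ for

$$G_i=\big(\sqrt{96}\,\lambda^{-5/2}(A_i,e_i,0),\ \sqrt8\,\lambda^{-1}\theta_i\big),\qquad G_j=\big(\sqrt{96}\,\lambda^{-5/2}(A_j,0,e_j),\ 0\big).$$

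Its expected training average is at most $C\lambda^{-12}\delta$. □

## B Maximum Entropy Proofs

*Proof of Lemma 2.* Two symmetries can be composed by joining their couplings into Markov chains $u,u',u''$ and $v,v',v''$. The contraction $f\mapsto f^\mu$ therefore maps $\Delta$ into itself. Since the least-norm point is unique, $\bar g^\mu=\bar g$. For $(u,u')\sim\mu$ and an independent $v$, it follows that

$$\mathbb E|\bar g(u',v)-\bar g(u,v)|^2=2\|\bar g\|^2-2\langle\bar g,\bar g^\mu\rangle=0 .$$

Thus, for every bounded measurable $\Theta:\mathbb R^K\to\mathbb R^K$,

$$\langle\Theta(\bar g),g^\mu\rangle=\mathbb E\big\langle\Theta(\bar g(u',v)),g(u',v)\big\rangle=\langle\Theta(\bar g),g\rangle .$$

So $\langle\Theta(\bar g),f\rangle$ is constant on $\Delta$ and equals its value at $f=\bar g$. This says that $\mathbb E[f\mid\bar g]=\bar g$. Jensen's inequality gives the entropy claim.

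For $\mu$-almost every $(u,u')$, we have $g(u',v')=\int g(u,v)\,\nu(dv|v')$ for almost every $v'$. The row $g(u',\cdot)$ is thus determined by $u$, and

$$g(u',\cdot)=g^\mu(u,\cdot)\quad\mu\text{-almost surely}.\tag{8}$$

In particular, $\|g^\mu\|=\|g\|$. If $\bar g=g$, then every $g^\mu$ has least norm and equals $g$. The converse is immediate. □

The next lemma analyzes the alignment rule on error-free patches.

**Lemma 7.** *Let $u_\alpha,v_\beta,u'_\alpha,v'_\beta$, for $\alpha,\beta\le k$, be independent and uniform. Run the alignment rule on the patches $(g_\lambda(u_\alpha,v_\beta))$ and $(g_\lambda(u'_\alpha,v'_\beta))$, with $\lambda=(\ln k)^{-1/4}$. Then $\mathbb E|\hat C_{11}-\bar g(u_1,v'_1)|^2\to0$ as $k\to\infty$.*

*Proof.* Write $[f]$ for the table $(f(u_\alpha,v'_\beta))$. Permuting the rows of $B$ permutes the rows of $\hat C$, and permuting the columns of $B'$ permutes the columns of $\hat C$. By exchangeability, the quantity in the lemma equals

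$$\mathbb E\|\hat C-[\bar g]\|^2=\mathbb E\|\hat C\|^2-2\,\mathbb E\langle[\bar g],\hat C\rangle+\|\bar g\|^2.\tag{9}$$

Let $h$ be $g_\lambda$ after rounding. Then $\|h-g\|\to0$ uniformly in $\zeta$.

*Every symmetry gives an admissible pair.* By Appendix A, each coordinate of $g_\lambda$ is an inner product of vectors of dimension at most $\lambda^{-2}$ and norm at most $\lambda^{-1/2}$. Cover these balls by sets of diameter $\lambda^{5/2}$. This partitions each descriptor space into $\exp(O(\lambda^{-3}))=k^{o(1)}$ cells, and moving an argument within its cell changes $g_\lambda$ by $O(\lambda^2)$. Two independent samples of size $k$ can be matched within cells, apart from an expected fraction of at most $(\text{number of cells}/k)^{1/2}$. This follows from the binomial variances and the Cauchy–Schwarz inequality.

Fix a symmetry $(\mu,\nu)$. On the product of the measure spaces $\mu$ and $\nu$, the kernels $g(u,v)$ and $g(u',v')$ coincide. Each inherits its singular value decompositions from $g$, and shrinking singular values depends only on the kernel. Hence $g_\lambda(u,v)=g_\lambda(u',v')$ almost surely.

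Draw $\tilde u_\alpha\sim\mu(\cdot|u_\alpha)$ and $\tilde v_\beta\sim\nu(\cdot|v_\beta)$. These variables are independent and uniform, and $B_{\alpha\beta}=h(\tilde u_\alpha,\tilde v_\beta)$. Let $\sigma$ match $\tilde u$ to $u'$, and let $\tau$ match $\tilde v$ to $v'$, within cells as far as possible. Since $|g_\lambda|=O(1/\lambda)$, the expected squared cost of $(\sigma,\tau)$ is

$$O\big(\lambda^4+k^{-2}+\lambda^{-2}k^{-1/2+o(1)}\big)=O(\lambda^4).\tag{10}$$

By Markov's inequality, the pair is admissible with probability tending to one. The same estimate bounds $\mathbb E\|C^\sigma-(h(\tilde u_\alpha,v'_\beta))\|^2$. With (8), this shows that $\mathbb E\|C^\sigma-[g^\mu]\|^2\to0$.

Now let $f$ be a finite convex combination of kernels $g^\mu$. With probability tending to one, the corresponding combination of tables $C^\sigma$ lies in the hull that defines $\hat C$. In all cases $\|\hat C\|\le\|B'\|$, and $\|B'\|$ is at most one plus a term that vanishes in mean square. Hence $\limsup\mathbb E\|\hat C\|^2\le\|f\|^2$. Letting $f\to\bar g$ gives

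$$\limsup\mathbb E\|\hat C\|^2\le\|\bar g\|^2.\tag{11}$$

*Admissible pairs converge to symmetries.* Choose an admissible pair that minimizes $\langle[\bar g],C^\sigma\rangle$. This minimum is at most $\langle[\bar g],\hat C\rangle$. By (10) for the identity symmetry, the cost of the pair vanishes in mean square.

Let $\mu_k$ and $\nu_k$ be the empirical measures of $(u_\alpha,u'_{\sigma(\alpha)})$ and $(v_\beta,v'_{\tau(\beta)})$. Replacing $h$ by $g$, we obtain

$$\mathbb E\iint|g(u,v)-g(u',v')|^2\,d\mu_k\,d\nu_k\to0,$$

$$\mathbb E\langle[\bar g],C^\sigma\rangle=\mathbb E\iint\langle\bar g(u,v'),g(u',v')\rangle\,d\mu_k\,d\nu_k+o(1).$$

By compactness, every subsequence has a further subsequence along which $(\mu_k,\nu_k)$ converges in law to a random pair $(\mu,\nu)$. The marginals of $\mu$ and $\nu$ are uniform almost surely, by the law of large numbers.

Both expected integrals pass to the limit. This is immediate for continuous kernels. It extends to $g$ and $\bar g$ by $L^2$ approximation, because $(u,v)$, $(u',v')$ and $(u,v')$ are each exactly uniform under $\mathbb E[\mu_k\otimes\nu_k]$ and under its limit.

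The first integral shows that $(\mu,\nu)$ is almost surely a symmetry. The second then converges to $\mathbb E\langle\bar g,g^\mu\rangle$, which is $\|\bar g\|^2$ by Lemma 2. Thus $\liminf\mathbb E\langle[\bar g],\hat C\rangle\ge\|\bar g\|^2$. Combining this with (9) and (11) proves the lemma. □

## C Optimality Proof

*Proof of Theorem 3(a).* Projection onto the simplex does not increase the distance to a target, and it bounds all squared errors by two. It therefore suffices to prove convergence in probability, with the query drawn from $\rho$. Put $\gamma=CK\lambda^{-12}\delta=\delta^{1-o(1)}$.

*Linked queries.* Compare $F$ in (2) with the concatenated points $(F_w,G_w)$. This gives

$$\mathbb E_\rho\big[I(\text{linked})\min(\tfrac12,|G_i-G_j|^2)\big]\le\kappa\,\mathbb E_\pi|G_i-G_j|^2+\delta .$$

The right side has expectation at most $\kappa\gamma+\delta\to0$. Theorem 1 and $\|g-g_\lambda\|\to0$ settle this class.

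*Separated queries.* First draw $i$ from its $\pi$-marginal and form its patch. Each of $(i_\alpha,j_0)$, $(i,j_0)$ and $(i,j_\beta)$ then has distribution $\pi$. By Theorem 1 and the triangle inequality, each patch entry differs from the corresponding value of $g_\lambda$ by at most $3\sqrt\gamma$ in expectation. Two numbers $y,y'$ round differently with probability at most $k|y-y'|$. The rounded patch thus equals the rounded error-free patch, except with probability $O(k^3\sqrt\gamma)$. The same holds for items.

Let $q(w)$ be the largest conditional weight at vertex $w$. By (3), $q$ has $\pi$-average at most $d^{-1/2}$ on each side. For a fixed query, the $2k$ users and $2k$ items in the two patches are distinct, except with probability at most

$$2k^2\,\mathbb E\big[q(i)+q(j_0)+q(j)+q(i_0)\big].$$

Here $i_0$ is the counterpart of $j_0$ in the item's patch.

The probability of a rounding discrepancy or a repeated vertex is therefore at most $f_i+f_j$, for nonnegative numbers $f_w$ with

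$$\mathbb E_\pi(f_i+f_j)=O(k^3\sqrt\gamma+k^2d^{-1/2})\le\delta^{1/2-o(1)}.$$

Warm vertices satisfy $\rho_w\le\kappa\pi_w$, so the query weight of these failures is at most $\kappa\delta^{1/2-o(1)}\to0$. The patch indices are independent of the descriptors. Given distinct indices, the error-free patches have exactly the distribution in Lemma 7, which settles this class.

*Cold queries.* Given $u_i$, the uncorrupted ratings of user $i$ are *iid* with distribution $\int g(u_i,v)\,dv$. By (3), the expected error of the user's histogram, including corruptions, has $\pi$-average at most $2\delta$. Its $\rho$-weighted sum over warm users is at most $2\kappa\delta\to0$. Items are handled in the same way. The overall histogram is within $2\delta$, in expectation, of $\sum_i\pi_i\int g(u_i,v)\,dv$. This sum has mean $\iint g$ and variance at most $\sum_i\pi_i^2\le1/d$. □

The lower bounds follow from one construction, which applies an independent symmetry to each part of a partition.

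**Lemma 8.** *Fix a partition of the vertices, a set of vertices declared cold, and $\eta>0$. Assign the target $\bar g$ to cut queries with no cold endpoint, and the targets of Section 2.4 to queries with a cold endpoint. There is an adversary against which every predictor has expected squared loss at least $\|g-g_c\|^2-\eta$, and expected KL loss at least $H(g_c)-H(g)-\eta$, on each of these queries. Its strength is at most the $\pi$-weight of the pairs that are cut or have a cold endpoint.*

*Proof.* Let $f=\sum_mw_mg^{\mu_m}$ be a finite convex combination close to $\bar g$. Each part independently chooses the symmetry $(\mu_m,\nu_m)$ with probability $w_m$. Draw independent uniform auxiliary descriptors $\tilde u_i,\tilde v_j$. Then draw the true descriptors as $u_i\sim\mu_m(\cdot|\tilde u_i)$ and $v_j\sim\nu_m(\cdot|\tilde v_j)$, using the choice of the part that contains each vertex. Given the choices, the true descriptors are independent and uniform, as the model requires.

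For each pair, use one uniform seed to generate both the true rating from $g(u_i,v_j)$ and the reported rating from $g(\tilde u_i,\tilde v_j)$. If either endpoint is cold, report the value 1 instead. Within a part the two distributions agree almost surely, which gives the stated strength. Sampling the reports conditionally on the true descriptors and ratings realizes this joint law as an adversary.

Under both losses, the best prediction of $P=g(u_i,v_j)$ from any given information is the conditional mean $\bar P$. Its expected squared loss is $\mathbb E|P|^2-\mathbb E|\bar P|^2$. Its expected KL loss is the mean entropy of $\bar P$ minus that of $P$. Extra information can only help the predictor.

For a cut query with no cold endpoint, reveal all auxiliary descriptors, all seeds and $v_j$. These determine the reports and are independent of the symmetry chosen in the user's part. Hence $\bar P=f(\tilde u_i,v_j)$, and the losses are at least $\|g\|^2-\|f\|^2$ and $H(f)-H(g)$. By Lemma 2 and continuity, these approach the stated values as $f\to\bar g$.

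The true descriptor of a cold vertex is independent of the reports and all other true descriptors. Revealing the warm endpoint's descriptor, if there is one, therefore gives $\bar P=g_c(u_i,v_j)$. □

*Proof of Theorem 3(b) and (c).* A constant configuration has value zero in (2), so $\mathbb E_\pi|F_i-F_j|^2\le2/\kappa$. Let $X$ be a standard Gaussian vector and let $U$ be uniform on $[0,1]$. Partition the vertices by the value of

$$\big\lfloor\kappa^{1/4}\langle X,F_w\rangle+U\big\rfloor .$$

A pair is cut with probability $\mathbb E\min(1,\kappa^{1/4}|\langle X,F_i-F_j\rangle|)$. Consequently

$$\mathbb E\,\pi(\text{cut})\le\sqrt2\,\kappa^{-1/4},\qquad\mathbb E\,\rho(\text{separated but not cut})\to0.\tag{12}$$

Pairs with a cold endpoint have $\pi$-weight at most $2/\kappa$. Apply Lemma 8 to this random partition, with $\eta\to0$. The strength is at most $\sqrt2\,\kappa^{-1/4}+2/\kappa\le4\delta^{1/16}$, and both lower bounds follow.

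For fixed $t$, the KL loss of $(1-t)\hat p+t/K$ is Lipschitz in $\hat p$. By part (a), we may replace $\hat p$ with $g_c$ at a cost of $o(1)$. The resulting loss is at most $\mathrm{KL}(g\|g_c)-\ln(1-t)$. Each target satisfies $\mathbb E[g\mid g_c]=g_c$, so $\mathbb E\,\mathrm{KL}(g\|g_c)=H(g_c)-H(g)$. □

*Proof of Corollary 4.* Let $m_i$ and $n_j$ be the numbers of training ratings of user $i$ and item $j$, and let $d_0$ be the least of them. Take

$$\pi_{ij}=\frac1{2Mm_i}+\frac1{2Nn_j}\qquad\text{on }T.$$

Then $d\ge d_0\min(M,N)/(M+N)\to\infty$. Since $\rho_w\le2\pi_w$, no vertex is cold once $\kappa\ge2$. Theorem 3(a) gives the upper bound.

For the lower bound, take $n$ disjoint complete $n\times n$ blocks. The partition into blocks cuts no training pair and cuts a fraction $1-1/n$ of the queries. Lemma 8 therefore applies with strength zero. The last claim follows from Lemma 2. □

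*Proof of Corollary 5.* Since $4\delta^{1/16}\to0$, Theorem 3(b) gives $\limsup R(g)\le R^*(g)$. Part (a) then proves the first claim.

If there is no cold start, queries with a cold endpoint have vanishing weight, so $R(g)=\rho(\text{separated})\,\|g-\bar g\|^2+o(1)$. By (12), some deterministic sequence of partitions has vanishing $\pi(\text{cut})$ and cuts all but a vanishing weight of the separated queries. Hence $\limsup\rho(\text{separated})\le\chi$. This holds for every sequence $\epsilon\to0$, so part (a) gives $R^*(g)\le\chi\|g-\bar g\|^2$.

Conversely, apply Lemma 8, with no cold vertices, to any sequence of partitions with $\pi(\text{cut})\to0$. This gives $R^*(g)\ge\limsup\rho(\text{cut})\,\|g-\bar g\|^2$. Taking the supremum over such sequences completes the proof. □
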